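# Certificates Determine the Cost of Invariant Causal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant causal prediction finds the $k$ direct causes of an outcome among $n$ features by testing about $n^k$ subsets. Invariant Causal Set Covering Machines suggest that this search can be avoided when the outcome is a conjunction of its causes. We determine, for binary variables, which functional forms allow such a saving and how large it is. The deciding quantity is the smallest number $c$ of causes whose values can settle the distribution of the outcome. For every class of mechanisms closed under restriction, we give an algorithm that runs in time $2^{O(k)}n^c$ per observation. It retains the error guarantee of invariant causal prediction without any faithfulness assumption, and it recovers all causes under a quantitative version of a generic condition. For every individual mechanism, the exponent $c$ is optimal even for finding one cause. This holds for all algorithms under the Strong Exponential Time Hypothesis, and unconditionally for statistical query algorithms. Consequently, decision trees with $s$ leaves have exponent exactly $\lfloor\log_2 s\rfloor$, decision lists are the only closed classes with exponent one, and exhaustive search is optimal for logistic and noisy-OR mechanisms.

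## 1 Introduction

A scientist who fits a classifier often wants to know which variables produce the outcome. Accuracy cannot settle this question, since a symptom may predict a disease better than its causes do. Data from several environments can help. The law of the outcome given its direct causes stays fixed, while other associations may change. Invariant causal prediction (ICP; Peters et al., 2016) turns this principle into a procedure with error guarantees. Its search over subsets of features, however, is out of reach in applications such as genomics.

Godon et al. (2023) proposed to reduce this cost through the functional form of the mechanism. They view a conjunction as a tree with one branch and test invariance in one leaf at a time. They leave decision trees, random forests and more general causal graphs to future work. Behind these questions lies a broader one: *which property of a mechanism determines the cost of finding its causes?*

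In this work, we answer this question for binary variables. A *certificate* is an assignment to some of the causes that makes the remaining causes irrelevant. One false literal is a certificate for a conjunction, and a root-to-leaf path is a certificate for a tree. We show that the size of the smallest certificate is the exact exponent of the problem.

**Contributions:**

1. We give an algorithm for arbitrary causal graphs whose exponent is the certificate size, rather than the number of causes, and which keeps the coverage guarantee of ICP (Section 3).
2. We prove matching lower bounds for every mechanism. They hold with two environments, a mechanism known to the learner, and models in which polylogarithmically many observations identify the causes (Section 4).
3. We deduce exact exponents for trees, forests and other standard models, and a dichotomy that describes all tractable classes closed under restriction (Section 5).

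## 2 Background and Related Work

### 2.1 Problem setting

We observe $m$ independent copies of $(X,Y,E)\sim P$, with features $X\in\{-1,1\}^n$, outcome $Y\in\{0,1\}$ and environment $E\in\{0,1\}$.

**Assumption 2.1** (Causal model). The law $P$ is Markov to a directed acyclic graph in which $E$ has no parents and is not a parent of $Y$.

The graph is otherwise arbitrary. We write $A$ for the parents of $Y$ and $N\supseteq A$ for the features that are not descendants of $Y$.

**Assumption 2.2** (Mechanism). We have $P(Y=1\mid X_A)=f(X_A)$, where $f$ is nonconstant, depends on each of its arguments, and takes rational values in $(0,1)$.

We call such an $f$ a *mechanism*. Rationality is used only to make our reductions samplable. Together, the two assumptions give

$$P(Y=1\mid X_N,E)=f(X_A). \tag{1}$$

Our algorithms use the graph only through (1). They therefore tolerate hidden variables that are not parents of $Y$.

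**Goal:** Given that $f$ belongs to a class $\mathcal F$ and has at most $k$ arguments, we want to identify $A$ in time with the smallest possible exponent of $n$.

An algorithm is charged $n$ time steps for each observation it draws. We use the randomized forms of two standard hypotheses (Impagliazzo and Paturi, 2001):

- **ETH:** for some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$.
- **SETH:** for every $\varepsilon>0$, there is a $w$ such that no bounded-error algorithm decides $w$-SAT in time $O(2^{(1-\varepsilon)\nu})$.

We also consider *statistical query* algorithms (Kearns, 1998). These adaptively choose functions $\phi(X,Y,E)\in[-1,1]$ and receive $\mathbb E_P\,\phi$ up to an adversarial error of at most $\tau$, called the tolerance.

### 2.2 Certificates

A *certificate* of $f$ is a partial assignment of its arguments on which $f$ is constant. We write $c(f)$ for the smallest size of a certificate. This is the minimum version of certificate complexity (see Buhrman and de Wolf, 2002). If $f$ has $k$ arguments, then $1\le c(f)\le k$.

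A class $\mathcal F$ is *closed under restriction* if fixing some arguments of a member, and deleting those that become irrelevant, always gives a constant or another member. We set

$$c(\mathcal F)=\sup_{f\in\mathcal F}c(f).$$

Repeatedly searching for short certificates is a classical method in supervised learning (Rivest, 1987; Ehrenfeucht and Haussler, 1989). There, a certificate is recognized by the purity of its labels. In graphical models, certificates give rise to context-specific independence (Boutilier et al., 1996).

### 2.3 Invariant Causal Prediction

ICP and its nonlinear version (Heinze-Deml et al., 2018) return the intersection $\hat A$ of the sets $S$ for which $Y\perp E\mid X_S$ is accepted. This gives the coverage guarantee $\Pr(\hat A\subseteq A)\ge1-\alpha$, at the cost of about $n^k$ tests. Faster methods restrict the interventions (Rothenhäusler et al., 2019), assume low-dimensional structure among the variables (Gu et al., 2025), or search heuristically (Nguyen and Sabuncu, 2024). The closest algorithm to ours is that of Godon et al. (2023), from which we take the idea of testing individual leaves. Their method covers conjunctions and disjunctions, and its analysis relies on faithfulness.

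The closest hardness result is due to Gu et al. (2025). They prove that finding an invariant linear predictor is NP-hard, even with two environments and an identifiable solution. Zhou et al. (2026) obtain a computational gap for invariant subspaces from a sparse recovery hypothesis. Franquesa Monés et al. (2026) bound the number of conditional independence tests needed to learn a graph, in terms of its structure. In contrast, we fix an arbitrary mechanism and determine its exact exponent.

## 3 Invariant Certificate Search

### 3.1 Leaf-based representation

A *leaf* $L$ is a partial assignment of the features, which we identify with the event that $X$ agrees with it. We write $V(L)$ for the features it fixes and $|L|$ for their number. A leaf is *causal* if it fixes no descendant of $Y$ and its restriction to $A$ is a certificate of $f$. Define

$$P_{ey}(L)=P(E=e,Y=y,L),\qquad \Delta(L)=P_{11}(L)P_{00}(L)-P_{10}(L)P_{01}(L).$$

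For a leaf of positive probability, $\Delta(L)=0$ means that $Y\perp E\mid L$. By (1), every causal leaf has $\Delta(L)=0$. Exact recovery will use the converse, with a margin as in strong faithfulness (Zhang and Spirtes, 2003).

**Definition 3.1** (Leaf faithfulness). A model is *$(\gamma,K)$-leaf faithful* if $|\Delta(L)|\ge\gamma$ for every non-causal leaf with $|L|\le K$.

The polynomial argument of Meek (1995) shows that a positive margin is typical.

**Proposition 3.2** (Genericity). *Fix $f$, a value $P(E=1)\in(0,1)$, and a graph in which $E$ is a parent of every parent and every child of $Y$. For Lebesgue-almost all conditional probability tables of the features, every non-causal leaf has $\Delta(L)\ne0$.*

*Proof.* There are finitely many leaves, and each $\Delta(L)$ is a polynomial in the table entries. It suffices to find, for each non-causal $L$, one choice of tables with $\Delta(L)\neq0$. Features not mentioned below are independent fair signs.

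**Case 1: $L$ fixes no descendant.** There are two assignments $z^0,z^1$ of $X_A$ that agree with $L$ and have $f(z^0)\ne f(z^1)$. Set $X_A=z^E$. Then $\Delta(L)$ is a positive multiple of $f(z^1)-f(z^0)$.

**Case 2: $L$ fixes a descendant.** Freeze $X_A$ at an assignment that agrees with $L$, and take a shortest directed path from $Y$ to $V(L)$. Let its first feature equal $2Y-1$ when $E=1$ and a fair sign when $E=0$. Let each later feature copy its predecessor. Both environments have positive probability given $L$. The outcome is then deterministic in environment 1 and nondegenerate in environment 0, so $\Delta(L)\ne0$. ∎

We can now state the main result.

**Theorem 3.3** (The exponent of invariant causal prediction).

*(i) Let $\mathcal F$ be closed under restriction, with $c(\mathcal F)\le c\le k$, and put $\Lambda=\ln\big(8\cdot3^k(2n+1)^c/\alpha\big)$. Algorithm 1 runs in time $2^{O(k)}mn^c$. In every model with $f\in\mathcal F$ and $|A|\le k$, and for every $m$,*

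$$\Pr(\hat A\subseteq A)\ge1-\alpha .$$

*If the model is also $(\gamma,k+c)$-leaf faithful and $m>8\Lambda/\gamma^2$, then $\Pr(\hat A=A)\ge1-\alpha$.*

*(ii) Assume SETH, and fix any mechanism $f$, any $K$ and any $\varepsilon>0$. No algorithm running in time $O(n^{c(f)-\varepsilon})\,\gamma^{-O(1)}$ names a parent of $Y$ with probability at least $2/3$ in every $(\gamma,K)$-leaf faithful model with mechanism $f$.*

*(iii) Fix any mechanism $f$, with $k$ arguments, and any $K$. There is a constant $\gamma>0$ such that the following holds whenever $n/k\ge\max(k,4)$ is a power of two. A statistical query algorithm with tolerance $\tau$ that achieves the success guarantee in (ii) makes at least $\tau^2(n/k)^{c(f)}$ queries.*

In (ii) and (iii), the algorithm may know $f$, $K$ and $\gamma$. We prove (i) next, and (ii) and (iii) in Section 4.

### 3.2 The search algorithm

Let $\hat\Delta$ be the plug-in estimate of $\Delta$, and let $t=\sqrt{2\Lambda/m}$. A leaf is *accepted* if $|\hat\Delta(L)|\le t$, and *rejected* otherwise.

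The algorithm repairs a rejected leaf by fixing at most $c$ further features. Without faithfulness, some repairs may use the wrong features. It therefore follows all minimal repairs and intersects the results.

> **Algorithm 1: Invariant Certificate Search**
>
> **Input:** a sample of size $m$, integers $c\le k$, and a level $\alpha$.
>
> Start with a list containing only the empty set. While some listed set $B$ is unprocessed, process it as follows.
>
> 1. If all assignments of $X_B$ are accepted, mark $B$ as *final*.
> 2. Otherwise, choose a rejected assignment $b$ of $X_B$. Consider the assignments $L$ of at most $c$ features outside $B$ for which $b\cup L$ is accepted. For each inclusion-minimal such $L$, add $B\cup V(L)$ to the list if it is new.
> 3. If the union of the listed sets has more than $k$ elements, return $\emptyset$.
>
> **Output:** the intersection $\hat A$ of the final sets, or $\emptyset$ if there are none.

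*Proof of Theorem 3.3(i).* By Step 3, at most $2^k$ sets are processed. Each requires at most $2^k+(2n+1)^c$ leaf tests, and checking that a repair is minimal involves at most $2^c$ of its subsets. A test takes time $O(mk)$. This gives the running time.

At most $3^k(2n+1)^c$ leaves fix at most $c$ features outside $A$. By Hoeffding's inequality, an empirical probability deviates by more than $t/2$ with probability at most $2e^{-\Lambda}$. Hence, with probability at least $1-\alpha$, all four probabilities of each of these leaves are estimated within $t/2$. On this event, each of these leaves satisfies

$$|\hat\Delta-\Delta|\le\tfrac t2\big(P_{11}+\hat P_{00}+P_{10}+\hat P_{01}\big)\le t .$$

In particular, those that are causal are accepted. We work on this event.

**Coverage.** If Step 3 returns $\emptyset$, there is nothing to prove. Otherwise, let $B$ be inclusion-maximal among the listed subsets of $A$. Suppose that $B$ is not final, and let $b$ be the rejected assignment chosen for it. Then $b$ is not a certificate, so the restriction $f|_b$ is nonconstant. By closure, $f|_b$ has a certificate $L'$ on at most $c$ features of $A\setminus B$.

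The leaf $b\cup L'$ is causal and hence accepted. So $L'$ contains a minimal repair $L$, which is nonempty because $b$ is rejected. Then $B\cup V(L)$ is a larger listed subset of $A$, a contradiction. Thus $B$ is final, and $\hat A\subseteq B\subseteq A$.

**Exact recovery.** Now $\gamma>2t$. When a set $B\subseteq A$ is processed, a tested leaf is therefore accepted if and only if it is causal. A causal leaf stays causal when its features outside $A$ are removed, so every minimal repair lies within $A$. By induction, all listed sets are subsets of $A$, and Step 3 never stops the algorithm.

A final set exists by the coverage argument. If $B$ is final, every assignment of $X_B$ is a certificate, so $f$ depends only on $X_B$. Hence $B=A$. ∎

The same proof, with $t=\gamma/2$, gives an implementation with $2^{O(k)}n^c$ statistical queries of tolerance $\gamma/5$. This matches (iii).

### 3.3 Screening out the descendants

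For a single mechanism, closure is not needed to separate the causes from the effects. One certificate exposes all descendants.

**Proposition 3.4** (Screening). *Let $f$ be any mechanism and let $c=c(f)$. In a $(\gamma,c+1)$-leaf faithful model, one can find $c$ parents and the entire set $N$ with probability at least $1-\alpha$. This takes $m=O\big(\gamma^{-2}(c\log (2n)+\log(1/\alpha))\big)$ observations and time $2^{O(c)}mn^c$, whatever the number of parents.*

*Proof.* Use the test above with $\Lambda=\ln(8(2n+1)^{c+1}/\alpha)$ and $m>8\Lambda/\gamma^2$. With probability at least $1-\alpha$, a leaf of size at most $c+1$ is accepted exactly when it is causal. Find a smallest accepted leaf $L$ by enumeration. It is a smallest certificate, so it fixes $c$ parents. For $j\notin V(L)$, the leaf $L\cup\{X_j=1\}$ is causal if and only if $j\in N$. At most $n$ more tests therefore determine $N$. ∎

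Together with Theorem 3.3(ii) and (iii), this shows that finding a parent has exponent exactly $c(f)$ for every $f$. The same holds for finding $N$, since $N=A$ in our hard models.

## 4 Lower Bounds

We build models in which each argument of $f$ has many candidate features. One candidate is a parent of $Y$, and the others are children. There are two requirements. The mechanism must be exactly the prescribed $f$. Also, any certificate that uses even one wrong candidate must visibly fail the invariance test, although it may involve only $c(f)$ of the arguments.

We meet the second requirement with a Reed–Solomon code, arranged so that any $c(f)$ parents determine all the others. The remaining standard ingredients are the splitting of a SAT assignment into blocks (Williams, 2005), isolation (Valiant and Vazirani, 1986), and the Fourier argument for parities (Kearns, 1998; Blum et al., 1994).

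Throughout, fix a mechanism $f$ with $k$ arguments, an integer $K\ge k$, and $r\in\{1,\dots,k\}$. Increasing $K$ only strengthens the lower bounds. Put $J=\binom kr$.

### 4.1 Hiding a set of features

Let $q\ge\max(k,2)$ be a power of two, $n=kq$ and $\nu=r\log_2q$. The features are $X_{i,a}$, with *block* $i\in[k]$ and *position* $a\in\mathbb F_q$.

Identify $\mathbb F_2^\nu$, linearly over $\mathbb F_2$, with the polynomials of degree less than $r$ over $\mathbb F_q$. Write $u[1],\dots,u[k]$ for the values of $u$ at $k$ fixed distinct points.

For an $r$-subset $T\subseteq[k]$ and $i\in T$, let $\ell_{T,i}(a)$ be the polynomial that equals $a$ at point $i$ and vanishes at the other points of $T$. Put $\ell_{T,i}=0$ for $i\notin T$. By interpolation, the sum $\ell_T(\theta)=\sum_{i\in T}\ell_{T,i}(\theta_i)$ satisfies

$$\ell_T(\theta)=u\iff\theta_i=u[i]\ \text{ for all } i\in T. \tag{2}$$

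A *source* is a random pair $(\xi,\rho)\in\mathbb F_2^\nu\times\{-1,1\}$. Put

$$\omega(u)=\mathbb E\big[\rho\,(-1)^{\langle\xi,u\rangle}\big].$$

The source *hides $u^\star$ with gap $\delta\in(0,1]$* if $\omega(u^\star)=0$ and $\omega(u)\ge\delta$ for all $u\ne u^\star$. The future parent set is $A^\star=\{(i,u^\star[i]):i\in[k]\}$.

Enumerate the $r$-subsets as $T_1,\dots,T_J$ and let $\pi_j=(\delta/4)^j$. Define a law $\Gamma$ for the features as follows. With probability $1-\sum_j\pi_j$, draw $X$ uniformly. With probability $\pi_j$, take $T=T_j$ and proceed in three steps:

1. Draw $(\xi,\rho)$ from the source.
2. Draw $\sigma\in\{-1,1\}^k$ uniformly, subject to $\prod_{i\in T}\sigma_i=\rho$.
3. Set $X_{i,a}=\sigma_i\,(-1)^{\langle\xi,\ell_{T,i}(a)\rangle}$ for all $i$ and $a$.

A leaf is *transversal* if it fixes at most one feature in each block. It then has the form $\{X_{i,\theta_i}=z_i:i\in S\}$. We call $z\in\{-1,1\}^S$ its *pattern*.

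**Lemma 4.1** (Marking). *Suppose that the source hides $u^\star$ with gap $\delta$, and let $L$ be transversal.*

*(a) If $V(L)\subseteq A^\star$, then $\Gamma(L)=2^{-|L|}$.*

*(b) If $V(L)\not\subseteq A^\star$ and $|L|\ge r$, then $\big|\Gamma(L)-2^{-|L|}\big|\ge2^{-k}(\delta/4)^{J+1}$.*

*Proof.* The indicator of $L$ equals $2^{-|S|}\sum_{I\subseteq S}\prod_{i\in I}z_iX_{i,\theta_i}$. Given $T$, $\xi$ and $\rho$, the product $\prod_{i\in I}\sigma_i$ equals $1$ for $I=\emptyset$, equals $\rho$ for $I=T$, and has mean zero for every other $I$. Moreover, if $T\subseteq S$, then

$$\prod_{i\in T}X_{i,\theta_i}=\rho\,(-1)^{\langle\xi,\ell_T(\theta)\rangle}.$$

Taking expectations gives

$$2^{|S|}\,\Gamma(L)-1=\sum_{j:\,T_j\subseteq S}\pi_j\;\omega\big(\ell_{T_j}(\theta)\big)\prod_{i\in T_j}z_i. \tag{3}$$

In case (a), every term vanishes by (2).

In case (b), some $T_j\subseteq S$ contains a block with $\theta_i\ne u^\star[i]$, and its term is nonzero by (2). Let $j$ index the first nonzero term. It has magnitude at least $\pi_j\delta$. All later terms together have magnitude at most $\pi_j\frac{\delta/4}{1-\delta/4}\le\pi_j\delta/3$. The sum (3) thus has magnitude at least $\frac23\pi_j\delta\ge(\delta/4)^{J+1}$. ∎

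### 4.2 Model construction

We first build a law under which all candidates in a block are interchangeable. We then break the tie with a small amount of $\Gamma$.

Apply Proposition 3.2 to the graph $E\to X_A\to Y$ with $P(E=1)=1/2$. The good tables form an open dense set. We can therefore choose strictly positive rational laws $\mu_0,\mu_1$ on $\{-1,1\}^k$ such that, under

$$p_{ey}(z)=\tfrac12\,\mu_e(z)\,f(z)^y\,(1-f(z))^{1-y},$$

a partial assignment has $\Delta=0$ exactly when it is a certificate of $f$.

Let $\operatorname{Copy}$ send a measure on $\{-1,1\}^k$ to its image under the map that sets $X_{i,a}=z_i$ for all $i,a$. Let $U_k$ and $U_n$ be the uniform laws on the two cubes. For constants $0<\eta\le\lambda$, put $\lambda_{11}=2\lambda$ and $\lambda_{00}=\lambda_{01}=\lambda_{10}=\lambda$. Define

$$P^0_{ey}=\operatorname{Copy}(p_{ey}-\lambda_{ey}U_k)+\lambda_{ey}U_n,\qquad P_{ey}=P^0_{ey}+\mathbf 1[e=y=1]\;\eta\,(\Gamma-U_n). \tag{4}$$

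We take $\lambda$ small enough that every $p_{ey}-\lambda_{ey}U_k$ is nonnegative. Then $P$ is a strictly positive probability law for any source. It is a mixture of explicit laws, and sampling from it takes at most one draw from the source. No knowledge of $u^\star$ is needed.

**Lemma 4.2** (Embedding). *There are positive rationals $\lambda,\eta,\gamma_0$, depending only on $f,K,r$, with the following property. Suppose that the source hides $u^\star$ with gap $\delta$, and put $\gamma=\gamma_0\delta^{J+1}$.*

*(a) The law $P$ satisfies Assumptions 2.1 and 2.2, with mechanism $f$ and $A=N=A^\star$.*

*(b) Every non-causal leaf of size at most $K$ has $|\Delta|\ge\gamma$, except possibly the transversal leaves whose pattern is a certificate of size less than $r$.*

*In particular, if $r=c(f)$, the model is $(\gamma,K)$-leaf faithful.*

*Proof.* A transversal leaf has the same probability under $\operatorname{Copy}(U_k)$ and $U_n$. If its pattern is $z$, then

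$$P^0_{ey}(L)=p_{ey}(z), \tag{5}$$

where the right side is the mass of the assignments extending $z$.

By (5) and Lemma 4.1(a), the law of $(E,Y,X_{A^\star})$ under $P$ is $p$. Factorize $P$ along the complete graph ordered as $E$, $X_{A^\star}$, $Y$, and then the remaining features. Since $P(Y=1\mid E,X_{A^\star})=f(X_{A^\star})$, the edge $E\to Y$ can be deleted. This proves (a).

For (b), write $\Delta^0$ for the value of $\Delta$ under $P^0$. By (4),

$$\Delta(L)=\Delta^0(L)+\eta\,\big(\Gamma(L)-2^{-|L|}\big)\,P^0_{00}(L). \tag{6}$$

We distinguish three kinds of non-causal leaves of size at most $K$.

**Case 1: $L$ is not transversal.** Put $d=2^{-|L|}-\operatorname{Copy}(U_k)(L)$. The subtracted term is either $0$ or $2^{-h}$, where $h<|L|$ is the number of blocks that $L$ meets. Hence $d\ne0$. Since

$$P^0_{ey}(L)=\operatorname{Copy}(p_{ey})(L)+\lambda_{ey}d,$$

the quantity $\Delta^0(L)$ is a quadratic polynomial in $\lambda$ with leading coefficient $2d^2-d^2\ne0$. This polynomial depends on $L$ only through the numbers of positive and negative signs in each block. So finitely many polynomials occur over all $q$. Choose a small rational $\lambda>0$ that is a root of none of them.

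**Case 2: $L$ is transversal and its pattern is not a certificate.** By (5) and the choice of $\mu_0,\mu_1$, the value $\Delta^0(L)$ belongs to a finite set of nonzero numbers that does not depend on $q$.

In Cases 1 and 2, we thus have $|\Delta^0(L)|\ge\beta$ for a rational $\beta>0$ that depends only on $f$ and $K$. Take $\eta=\min(\lambda,\beta/2)$. Then (6) gives $|\Delta(L)|\ge\beta/2$.

**Case 3: $L$ is transversal and its pattern is a certificate of size at least $r$.** Here $\Delta^0(L)=0$ by (5). As $L$ is not causal, $V(L)\not\subseteq A^\star$. Equation (6) and Lemma 4.1(b) give

$$|\Delta(L)|\ge\eta\,2^{-k}(\delta/4)^{J+1}\min_{z\in\{-1,1\}^k}p_{00}(z).$$

All three bounds are at least $\gamma_0\delta^{J+1}$ for a suitable $\gamma_0$. When $r=c(f)$, no certificate has size less than $r$, so there are no exceptions. ∎

### 4.3 Running time

*Proof of Theorem 3.3(ii).* Let $r=c(f)$. We may assume $\varepsilon\le1$. Take a $w$-CNF formula on $\nu$ variables, padded so that $r$ divides $\nu$, and put $q=2^{\nu/r}$.

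We use the isolation lemma of Valiant and Vazirani (1986). It appends $O(\nu)$ random affine equations over $\mathbb F_2$ so that a satisfiable formula is left with exactly one solution with probability $\Omega(1/\nu)$. Let $M=\operatorname{poly}(\nu)$ be the total number of clauses and equations.

Each of these constraints is violated exactly on a set of the form $\{u:Hu=v\}$, where $H$ is a binary matrix with at most $w$ rows. Define a source by choosing a constraint uniformly, drawing a uniform binary vector $\zeta$, and setting

$$\xi=H^{\top}\zeta,\qquad\rho=(-1)^{\langle\zeta,v\rangle}.$$

Since $\mathbb E_\zeta(-1)^{\langle\zeta,Hu+v\rangle}=\mathbf 1[Hu=v]$, the value $\omega(u)$ is the fraction of constraints that $u$ violates. If there is a unique solution $u^\star$, the source hides it with gap $1/M$. By Lemma 4.2, the model (4) is then $(\gamma,K)$-leaf faithful with

$$\gamma=\gamma_0M^{-J-1}=1/\operatorname{poly}(\nu).$$

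An observation from (4) can be generated in expected time $n\operatorname{poly}(\nu)$. Run the supposed algorithm on such observations, and stop it at its time bound. This costs $q^{r-\varepsilon}\operatorname{poly}(\nu)$. If it names $(i,a)$, check the formula on each of the $q^{r-1}$ polynomials $u$ with $u[i]=a$.

When isolation and the algorithm both succeed, this finds $u^\star$. For an unsatisfiable formula, no check succeeds. Repeating $O(\nu)$ times, with a cutoff on the total time, decides $w$-SAT with bounded error in time

$$(q^{r-\varepsilon}+q^{r-1})\operatorname{poly}(\nu)\le2^{(1-\varepsilon/r)\nu}\operatorname{poly}(\nu).$$

The saving $\varepsilon/r$ does not depend on $w$, which contradicts SETH. ∎

In these models, $1/\gamma$ is polylogarithmic in $n$. By Proposition 3.4, polylogarithmically many observations identify all the parents. The obstacle is purely computational.

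### 4.4 Statistical queries

*Proof of Theorem 3.3(iii).* Let $r=c(f)$ and $q=n/k$, and draw $u^\star$ uniformly. With probability $1/2$, the source outputs $(0,1)$. Otherwise, it outputs a uniform $\xi$ and $\rho=-(-1)^{\langle\xi,u^\star\rangle}$. Then $\omega(u)=\frac12\mathbf 1[u\ne u^\star]$. Lemma 4.2, with $\delta=1/2$, gives a margin $\gamma$ that does not depend on $n$.

The law $P$ is the image of the source under a Markov kernel that does not depend on $u^\star$. For each query $\phi$, we can therefore write $\mathbb E_P\,\phi=\mathbb E\,\Phi(\xi,\rho)$, where $|\Phi|\le1$ and $\Phi$ does not depend on $u^\star$. Decompose $\Phi(\xi,\rho)=\Phi_0(\xi)+\rho\,\Phi_1(\xi)$, so that $|\Phi_1|\le1$. Then

$$\mathbb E_P\,\phi=a_\phi-\tfrac12\widehat{\Phi}_1(u^\star),\qquad\widehat\Phi_1(u)=2^{-\nu}\sum_\xi\Phi_1(\xi)(-1)^{\langle\xi,u\rangle},$$

where $a_\phi$ does not depend on $u^\star$. Parseval's identity gives $\sum_u\widehat\Phi_1(u)^2\le1$. Hence $a_\phi$ is an admissible answer for all but at most $1/(4\tau^2)$ values of $u^\star$.

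Let the oracle answer $a_\phi$ whenever this is admissible. Fix the algorithm's random bits, and consider the run, of at most $Q$ queries, in which every answer is $a_\phi$. The actual run differs from this one for at most $Q/(4\tau^2)$ of the $q^r$ values of $u^\star$. The feature named in this run is a parent for a fraction $1/q$ of these values. Averaging over the random bits, we obtain

$$\frac23\le\frac{Q}{4\tau^2q^r}+\frac1q .$$

Since $q\ge4$, this gives $Q\ge\tau^2q^r$. ∎

### 4.5 The role of faithfulness

The improvement from $k$ to $c(f)$ requires a margin on leaves. The usual margin on sets does not suffice. Call a model *$(\gamma,K)$-set faithful* if every set of at most $K$ features that omits a parent or contains a descendant has some assignment with $|\Delta|\ge\gamma$. For $K\ge k$, exhaustive search then identifies $A$ as the smallest invariant set.

**Theorem 4.3** (Set faithfulness). *For every mechanism $f$ with $k$ arguments, parts (ii) and (iii) of Theorem 3.3 hold with "set faithful" in place of "leaf faithful" and with $k$ in place of $c(f)$.*

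*Proof.* Take $r=k$ in Lemma 4.2, and let $S\ne A^\star$ be a set of at most $K$ features. If $S$ meets some block twice, or if $|S|=k$, every assignment of $S$ has $|\Delta|\ge\gamma$. Otherwise, $S$ meets each block at most once and misses some block. As $f$ depends on all its arguments, some assignment of $S$ has a pattern that is not a certificate, and this assignment has $|\Delta|\ge\gamma$. The model is therefore set faithful. The proofs in Sections 4.3 and 4.4 now apply with $r=k$. ∎

**Remark 4.4** (Further genericity does not help). The time lower bounds persist if the algorithm may fail on any Lebesgue-null set of conditional probability tables. Indeed, all tables close to those of (4) give the same parents and mechanism, with margin at least $\gamma/2$. Run the algorithm with parameter $\gamma/2$. It reads a bounded number of observations, so its success probability is continuous in the tables. Success on a dense set thus implies success on (4).

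Ordinary faithfulness is one such generic condition on our hard graph. The only nonadjacent pair is $E,Y$, which Proposition 3.2 covers. For an edge into a feature, conditional dependence is witnessed by letting that feature copy the other endpoint, with all other features fair and independent. For an edge into $Y$, it is witnessed by freezing the other parents where that parent matters.

## 5 Consequences for Rule-Based Models

**Corollary 5.1** (Dichotomy). *Let $\mathcal F$ be closed under restriction. Consider recovering $A$ in $(\gamma,2k)$-leaf faithful models with $f\in\mathcal F$ and $|A|\le k$.*

*(a) Under ETH, this is possible in time $g(k)\operatorname{poly}(n,1/\gamma)$, for some function $g$, if and only if $c(\mathcal F)<\infty$.*

*(b) Under SETH, it is possible in time $g(k)\,n^{2-\varepsilon}\gamma^{-O(1)}$, for some $g$ and some $\varepsilon>0$, if and only if every member of $\mathcal F$ is a decision list, that is, a tree with a single branch.*

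*Proof.* For (a), sufficiency is Theorem 3.3(i), applied to the members with at most $k$ arguments and $c=\min(c(\mathcal F),k)$. Conversely, suppose that time $g(k)(n/\gamma)^\kappa$ suffices. For any $f\in\mathcal F$, run the reduction of Section 4.3 with $r=c(f)$ and interpolate $u^\star$ from the recovered parents. This decides 3-SAT in time $2^{\kappa\nu/r}\operatorname{poly}(\nu)$. Under ETH, $r$ must be bounded.

For (b), Theorem 3.3 shows that the stated time is attainable exactly when $c(\mathcal F)=1$. The first literal of a decision list is a certificate. Conversely, if $c(\mathcal F)=1$, each member is constant when some literal is true. Its restriction to the opposite literal is constant or belongs to $\mathcal F$. Induction on the number of arguments then gives a decision list. ∎

Table 1 gives the exponent $c(\mathcal F)$ of several classes, all closed under restriction. A Boolean rule is made into a mechanism by assigning two distinct probabilities in $(0,1)$ to its outputs. Leaves of lists and trees may carry any such probabilities.

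**Table 1.** Exact exponents of $n$ for identifying the causal parents.

| Mechanisms | Exponent |
|---|---|
| Conjunctions, disjunctions, decision lists | $1$ |
| Disjunctions of conjunctions of at most $w$ literals | $w$ |
| Decision trees with at most $s$ leaves | $\lfloor\log_2s\rfloor$ |
| Averages of $R$ trees with at most $s$ leaves each | $R\lfloor\log_2s\rfloor$ |
| Unweighted thresholds of at most $k$ literals | $\lceil k/2\rceil$ |
| Logistic or leaky noisy-OR models with at most $k$ causes | $k$ |
| Conjunctions of at most $k$ independently flipped literals | $k$ |

To verify the entries, note that $c(f)$ equals the number of arguments whenever flipping any one argument always changes $f$. This gives the last two rows, with flip probabilities in $(0,1/2)$ in the last one.

A satisfiable term of a disjunction is a certificate, and a tree with at most $s$ leaves has a leaf of depth at most $\lfloor\log_2s\rfloor$. Parities attain both bounds. For a forest, follow a shortest path in one tree, restrict the other trees, and repeat. An average of parities on disjoint variables attains the resulting bound. Finally, the rule "at least $j$ of $k$ literals" has $c(f)=\min(j,k-j+1)$.

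A tree with $s$ leaves can have $s-1$ causes, so for trees the exponent falls from $s-1$ to $\lfloor\log_2s\rfloor$. The results also mark the limits of the approach of Godon et al. (2023), who allow noise inside each rule and assume ordinary faithfulness. On general graphs, either choice can restore the full exponent $k$ for conjunctions. The first does so by the last row of Table 1, and the second by Theorem 4.3 and Remark 4.4.

## 6 Conclusion

This work identified the smallest certificate as the property of a mechanism that governs the cost of invariant causal prediction. Searching for invariant certificates attains the optimal exponent for every class closed under restriction, and it preserves the coverage guarantee of exhaustive search. The matching lower bound holds for each mechanism separately.

The lower bounds concern the worst case over graphs. Our hard graphs are dense, and their margins carry constants that can be very small when $k$ is large. The results therefore leave room for faster methods on sparse graphs or under restricted interventions. Natural next steps are to treat continuous features and hidden parents of the outcome, and to find the exponent of full parent recovery for classes that are not closed under restriction.
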